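\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\bH{{\mathbb H}}
\def\bW{{\mathbf W}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cX{{\mathcal X}}
\def\Gal{{\rm Gal}}
\def\Aut{{\rm Aut}}

\title{Thermodynamic $\Lambda$-semirings of dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Witt construction of characteristic one, the Frobenius lifts act on partition functions by rescaling the temperature. We observe that the perfection of Borger's Witt vectors of $\R_{\geq 0}$ is a $\Lambda$-semiring of partition functions whose addition is given by the Shannon entropy, and we classify its maximal $\Lambda$-subsemirings of transcendence degree one. Up to the unit of energy there are exactly two. One consists of rational functions of Teichm\"uller elements and the other of modular functions. This follows from a rigidity theorem which assumes no finite generation, integrality or convergence: if a nonconstant formal partition function $f(T)$ is algebraically related over $\C$ to each of $f(T/a)$ and $f(T/b)$, with $a$ and $b$ multiplicatively independent, then $f$ is algebraic over $\C(q)$ or over $\C(j(q))$ for some $q=e^{-E/T}$. The main step is an analog of Ritt's theorem on commuting rational maps, for commuting automorphisms of an algebraically closed field of transcendence degree one over $\C$.
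\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Witt vectors enter geometry over the field with one element in two ways. For Borger \cite{Bo1}, descent to $\F_1$ is a $\Lambda$-structure, which in the flat case is a commuting family of Frobenius lifts. For Connes and Consani \cite{CC}, \cite{Co}, there is a Witt construction over idempotent semirings in which the Shannon entropy replaces the Witt polynomials. Marcolli and Thorngren \cite{MT} interpreted the elements of the resulting semiring as free energies, on which the Frobenius lifts act by changing the temperature. In \S 11.4 of \cite{MT} they asked for a notion of $\Lambda$-ring in characteristic one that reproduces this structure, and they expected it to have both geometric and physical content. The relation between the two Witt constructions is also raised as a question in \cite{Bo2} and \cite{BG}.

\smallskip

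In this paper we give such a notion for the Shannon entropy and determine its geometry in dimension one. Borger's program \cite{Bo1} predicts that $\Lambda$-schemes of finite type come from toric varieties. We impose no finite type condition. We find that exactly one further geometry then appears, namely the tower of modular curves. Two Frobenius lifts suffice to force this alternative, and no congruence modulo a prime is needed.

\smallskip

After collecting some tools in \S \ref{prelimSec}, we define thermodynamic $\Lambda$-semirings in \S \ref{lambdaSec}. That section is a short deduction from results of \cite{Bo2}.

\smallskip

The main work is in \S\S \ref{ramSec}--\ref{orbSec}, which concern an arbitrary pair of commuting automorphisms of an algebraically closed field of transcendence degree one over $\C$, subject to a nondegeneracy condition. In \S \ref{ramSec} we regard a place of this field as a random configuration on the lattice $\Z^2$, and we show that its ramification is described by convex polygons. In \S \ref{excSec} we prove that a long side of such a polygon is exponentially unlikely. In \S \ref{orbSec} we deduce that the automorphisms act by unramified correspondences of an orbifold.

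\smallskip

In \S \ref{zeroSec} we identify this orbifold by looking at zero temperature, and in \S \ref{statSec} we obtain the classification and its meaning in statistical mechanics. The last section lists some questions that we leave open, including the case of higher dimension.

\subsection{Frobenius lifts and changes of temperature}

A {\em formal partition function} is a series
\[ f(T)=\sum_{E\in\R} c_E\, e^{-E/T}, \qquad c_E\in\C, \]
whose support is a well ordered subset of $\R$. These series form a field $\cH$. For real $r>0$, the Frobenius $F_rf(T)=f(T/r)$ is an automorphism of $\cH$. On a Laurent series in $q=e^{-E/T}$, with $E>0$, it is the substitution $q\mapsto q^r$. We write $j(q)=q^{-1}+744+\cdots$ for the modular invariant.

\begin{thm}\label{mainthm}
Let $a,b>0$ be multiplicatively independent real numbers and let $f\in\cH$ be nonconstant. The following are equivalent.
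\begin{enumerate}
\item Both $F_af$ and $F_bf$ are algebraic over $\C(f)$.
\item The numbers $a,b$ are rational, and there is an $E>0$ such that $f$ is algebraic over $\C(q)$ or over $\C(j(q))$, where $q=e^{-E/T}$.
\end{enumerate}
\end{thm}

If $F_af$ and $F_bf$ are rational functions of $f$, then these rational functions commute, and one is in the setting of Ritt's theorem \cite{Ri}, whose orbifold formulation is due to Eremenko \cite{Er}. Clauwens \cite{Cl} used Ritt's work to classify the $\Lambda$-structures on $\Z[x]$. The modular case does not occur there.

\smallskip

Series satisfying modular equations of the classical shape were studied by Mahler \cite{Mah}. Kozlov \cite{Ko} and Cummins and Gannon \cite{CG} characterized Hauptmoduln by infinite families of such equations, and Cohn and McKay \cite{CM} examined pairs of equations of small order by computation. These works aim at a finer conclusion than ours, namely genus zero. On the other hand, Theorem \ref{mainthm} needs only two equations, of any independent orders, with no condition on their degrees or their shape.

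\smallskip

A single algebraic relation between $f(q)$ and $f(q^m)$ was considered by Zannier \cite{Za}. Rigidity in two independent bases is known for linear Mahler equations \cite{AB}, \cite{SS} and for equations of polynomial type \cite{MNS}. Those results allow coefficients depending on $q$, which we do not, but they do not cover general algebraic relations.

\section{Preliminary notions}\label{prelimSec}

We fix notation and state the results that we take from the literature.

\subsection{Formal partition functions}

The Hahn field $\cH$ is algebraically closed. It is complete for the valuation $v(f)=\min\{E\,|\,c_E\neq0\}$, the energy of the ground state. We have $v(F_rf)=r\,v(f)$. Applying this after subtracting the constant term, we see that the fixed field of $F_r$ is $\C$ whenever $r\neq1$.

\smallskip

For $E>0$ and $q=e^{-E/T}$, let $\Omega^{\rm tor}_E$ and $\Omega^{\rm mod}_E$ be the algebraic closures in $\cH$ of $\C(q)$ and $\C(j(q))$. The function $j(\gamma\tau)$ is algebraic over $\C(j(\tau))$ for every $\gamma\in{\rm PGL}_2^+(\Q)$. Thus both fields depend only on the class of $E$ modulo $\Q_{>0}$ and are stable under $F_r$ for rational $r$. Also, $j(\xi q)\in\Omega^{\rm mod}_E$ for every root of unity $\xi$. The two fields are different, since $j(q)$ has a natural boundary.

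\subsection{Fields of transcendence degree one}\label{fieldSec}

Let $\Omega$ be an algebraically closed field of transcendence degree one over $\C$. A {\em curve field} is a finitely generated extension $K\neq\C$ of $\C$ inside $\Omega$. The group $G=\Aut(\Omega/\C)$ is locally compact and totally disconnected, and its compact open subgroups are exactly the groups $\Gal(\Omega/K)$ of the curve fields, see \S 6.3 of \cite{Sh}.

\smallskip

Let $\cX$ be the set of nontrivial places of $\Omega$ over $\C$. If $C$ is the smooth projective curve of $K$, restriction gives a surjection $\cX\to C$ whose fibers are the orbits of $U=\Gal(\Omega/K)$. The stabilizer $I_x\subset U$ of $x\in\cX$ is isomorphic to $\hat\Z$. For $K\subset L\subset\Omega$, the ramification index of $x$ in $L/K$ is the index of $I_x\cap\Gal(\Omega/L)$ in $I_x$.

\smallskip

The fiber over $y\in C$ carries a unique $U$-invariant probability measure $\mu_y$. If $L/K$ is finite and $\zeta$ is a place of $L$ over $y$, with ramification index $e(\zeta/y)$, then
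\begin{equation}\label{mueq}
\mu_y\{x \,|\, x|_L=\zeta\}=\frac{e(\zeta/y)}{[L:K]} .
\end{equation}

\subsection{Tidy subgroups}\label{tidySec}

Let $\Z^2$ act by automorphisms on a locally compact totally disconnected group. We write $V_n$ for the image of a subgroup $V$ under $n\in\Z^2$. The {\em scale} $s(n)$ is the minimum of $[V_n:V_n\cap V]$ over compact open subgroups $V$. We call $V$ {\em tidy} if it attains this minimum for every $n$.

\begin{thm}\label{willis} (Willis \cite{W1}, \cite{W2}, \cite{W3})
Tidy subgroups exist, and a finite intersection of tidy subgroups is tidy. Every tidy subgroup $V$ has the following properties.
\begin{enumerate}
\item For each $g\in\Z^2$ one has $V=V_+V_-=V_-V_+$, where $V_\pm=\bigcap_{k\geq0}V_{\pm kg}$.
\item The group $V$ is a product of a $\Z^2$-stable subgroup and finitely many closed subgroups $V^{(i)}$. There are surjective homomorphisms $\rho_i:\Z^2\to\Z$ and integers $t_i>1$ such that $V^{(i)}_n\supset V^{(i)}$ whenever $\rho_i(n)\geq0$, and
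\[ s(n)=\prod_i t_i^{\max(\rho_i(n),0)} . \]
\end{enumerate}
\end{thm}

The lines $\ker\rho_i$ are those along which $\log s$ fails to be linear, so they do not depend on $V$. We fix a finite nonempty set $\Phi$ of surjective homomorphisms $\Z^2\to\Z$ that contains all the $\pm\rho_i$. Then every tidy $V$ is generated by its subgroups
\begin{equation}\label{Vrho}
V^\rho=\bigcap_{\rho(n)\leq0}V_n, \qquad \rho\in\Phi ,
\end{equation}
because $V^{(i)}\subset V^{-\rho_i}$.

\subsection{Orbifolds}\label{orbprelim}

An {\em orbifold} is a connected smooth complex algebraic curve $O$ with a weight $m:O\to\Z_{>0}$ that equals $1$ outside a finite set. A finite map $\pi:O'\to O$ is a {\em covering} if $m(\pi\zeta)=e(\zeta/\pi\zeta)\,m(\zeta)$ for all $\zeta\in O'$.

\smallskip

If $O$ has coverings of unbounded degree, the uniformization theorem gives $O=\Gamma\backslash S$, where $S$ is $\C$ or the upper half plane $\bH$, and $\Gamma\subset\Aut(S)$ is infinite and acts properly discontinuously. If $S=\C$ and $O$ is not compact, then in a suitable coordinate $\Gamma$ is generated by $\tau\mapsto\tau+1$ and possibly $\tau\mapsto-\tau$. If $S=\bH$, then $\Gamma$ is a lattice.

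\begin{thm}\label{margulis} (Margulis \cite{Mar}, Chapter IX)
A lattice in ${\rm PSL}_2(\R)$ that has infinite index in its commensurator is arithmetic.
\end{thm}

We also recall that an arithmetic lattice with a cusp is, after conjugation, commensurable with ${\rm PSL}_2(\Z)$. Its commensurator is then ${\rm PGL}_2^+(\Q)$.

\section{Thermodynamic $\Lambda$-semirings}\label{lambdaSec}

Let $\Lambda_\N$ be the semiring of symmetric functions with nonnegative integer coefficients. A $\Lambda$-semiring is a semiring with an action of $\Lambda_\N$ in the sense of \cite{Bo2}. The power sums act as $\Lambda$-endomorphisms $\psi_n$, and we call the $\Lambda$-semiring {\em perfect} if these are bijective. The Witt functor $W(A)={\rm Hom}(\Lambda_\N,A)$ is right adjoint to the functor that forgets the $\Lambda$-structure.

\smallskip

By \S 7 of \cite{Bo2}, which rests on Edrei's theorem, the elements of $W(\R_{\geq0})$ correspond bijectively to pairs $(c,\alpha)$, with $c\geq0$ and $\alpha_1\geq\alpha_2\geq\cdots\geq0$ summable. The ghost components are $w_1=c+\sum\alpha_i$ and $w_k=\sum\alpha_i^k$ for $k\geq2$. They determine the Witt vector, the semiring operations act on them componentwise, and $(\psi_nw)_k=w_{nk}$.

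\smallskip

In analogy with Fontaine's ring $A_{\rm inf}$, we form the inverse limit along all the Frobenius lifts,
\[ \bW=\varprojlim_{\psi_n}W(\R_{\geq0}) . \]

\begin{prop}\label{perfprop}
The perfect $\Lambda$-semiring $\bW$ is the semiring of partition functions
\[ Z(T)=\sum_i e^{-E_i/T} \]
with finitely or countably many real energies $E_i$, convergent for all $T>0$. The operations are pointwise and $\psi_n=F_n$. For a perfect $\Lambda$-semiring $A$, evaluation at $T=1$ identifies the $\Lambda$-homomorphisms $A\to\bW$ with the homomorphisms $A\to\R_{\geq0}$.
\end{prop}

\proof
An element of $\bW$ is a family $(w^{(N)})_{N\geq1}$ with $\psi_nw^{(nN)}=w^{(N)}$. For $n\geq2$ we have $\psi_n(c,\alpha)=(0,\alpha^n)$. Hence $w^{(N)}=(0,\alpha^{1/N})$ for a single sequence $\alpha$, and the only condition is that every $\alpha^{1/N}$ be summable. Write the nonzero $\alpha_i$ as $e^{-E_i}$. The $k$-th ghost component of $w^{(N)}$ is then $Z(N/k)$, which gives the operations and the action of $\psi_n$.

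By adjunction, a homomorphism $A\to\R_{\geq0}$ lifts uniquely to a $\Lambda$-homomorphism $\chi:A\to W(\R_{\geq0})$. The unique lift of $\chi$ to $\bW$ is $(\chi\circ\psi_N^{-1})_N$.
\endproof

We can now pass to the free energy $\cF=-T\log Z$. Multiplication becomes ordinary addition, and addition becomes
\[ -T\log\big(e^{-\cF_1/T}+e^{-\cF_2/T}\big)=\min_{p\in[0,1]}\big(p\cF_1+(1-p)\cF_2-T\,{\rm Sh}(p)\big), \]
where ${\rm Sh}$ is the Shannon entropy. The Teichm\"uller elements $e^{-E/T}$ become the constant functions, the residue map to the tropical semiring is the limit $T\to0$, and $\psi_n$ becomes $\cF(T)\mapsto n\cF(T/n)$. These are the structures of \S 4 and \S 11.3 of \cite{MT}, which leads to the following definition.

\begin{defn}
A thermodynamic $\Lambda$-semiring is a $\Lambda$-subsemiring of $\bW$. Its dimension is the transcendence degree of the extension of $\C$ that it generates in $\cH$.
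\end{defn}

Every $\Lambda$-operation is a polynomial over $\Q$ in the $\psi_n$. Thus
\[ \bW^{\rm tor}_E=\bW\cap\Omega_E^{\rm tor}, \qquad \bW^{\rm mod}_E=\bW\cap\Omega_E^{\rm mod} \]
are perfect thermodynamic $\Lambda$-semirings. They have dimension one, since they contain $q$ and $j(q)$, respectively.

\section{Ramification as a lattice model}\label{ramSec}

From here to the end of \S \ref{orbSec}, $\Omega$ is as in \S \ref{fieldSec} and $n\mapsto\sigma_n$ is a homomorphism $\Z^2\to G$. We assume that
\begin{equation}\label{hyp}
\text{the fixed field of $\sigma_n$ is $\C$ for every $n\neq0$.}
\end{equation}
The group $\Z^2$ acts on $G$ by conjugation. We choose a tidy subgroup $U=\Gal(\Omega/K)$ and let $C$ be the curve of $K$. With $K_n=\sigma_nK$, we have $U_n=\Gal(\Omega/K_n)$.

\subsection{Configurations}

A place $x\in\cX$ defines a configuration $(x_n)_{n\in\Z^2}$ of points of $C$, where $x_n$ is the restriction of $\sigma_n^{-1}x$ to $K$. Let $e_x(n)$ be the positive generator of the value group of $K_n$ at $x$. Only the ratios of these numbers will matter, and the ratios are rational.

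\smallskip

Let $C_n$ be the curve of the compositum $KK_n$. The inclusion of $K$ and the map $\sigma_n$ give two projections $C_n\to C$, of degrees $d(n)=[KK_n:K]$ and $d(-n)$. We write $e_1(\zeta)$ and $e_2(\zeta)$ for their ramification indices at $\zeta\in C_n$. If $x$ lies over $\zeta$, then $\zeta$ projects to $(x_0,x_n)$, and
\begin{equation}\label{ratio}
\frac{e_2(\zeta)}{e_1(\zeta)}=\frac{e_x(n)}{e_x(0)} .
\end{equation}
We denote by $B_n\subset C$ the finite branch locus of the first projection. The number $\Delta(n)=d(n)/d(-n)$ equals $[L:K]/[L:K_n]$ for every curve field $L\supset KK_n$. Hence $\Delta:\Z^2\to\Q_{>0}$ is a homomorphism.

\subsection{Ramification polygons}

Let $\iota$ be a topological generator of $I_x$. For an integer $\kappa\geq1$, set
\[ P_\kappa(x)=\{n\in\Z^2\,|\,\iota^\kappa\in U_n\} . \]
This is the set of $n$ for which the ramification index of $x$ in $KK_n/K$ divides $\kappa$. It contains $0$.

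\begin{lem}\label{polygon}
There are $M_\rho\in\Z_{\geq0}\cup\{\infty\}$ such that
\[ P_\kappa(x)=\{n\in\Z^2\,|\,\rho(n)\leq M_\rho\ \text{ for all }\rho\in\Phi\} . \]
\end{lem}

\proof
Let $M_\rho$ be the supremum of $\rho$ on $P_\kappa(x)$, and suppose that $n$ satisfies all the inequalities. Choose $n_\rho\in P_\kappa(x)$ with $\rho(n)\leq\rho(n_\rho)$. The group $V=\bigcap_\rho U_{n_\rho}$ is tidy and contains $\iota^\kappa$. By \eqref{Vrho} we have $V^\rho\subset V_{n-n_\rho}\subset U_n$ for every $\rho$. These subgroups generate $V$, so $\iota^\kappa\in U_n$.
\endproof

\begin{lem}\label{boundary}
If $n\in P_\kappa(x)$, then $e_x(0)\leq\kappa\, e_x(n)$. If moreover $n+h\notin P_\kappa(x)$, then $x_n\in B_h$.
\end{lem}

\proof
The value group of $KK_n$ is contained in $\kappa^{-1}e_x(0)\Z$, which gives the inequality. In the second case $\iota^\kappa$ fixes $x$ and acts trivially on $K_n$, but not on $K_{n+h}$. So $x$ ramifies in $K_nK_{n+h}/K_n$, and we apply $\sigma_n^{-1}$.
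\endproof

\subsection{Random configurations}

Let $\mu=\sum_{y\in C}\mu_y$ and $\mu^{(n)}(Y)=\mu(\sigma_n^{-1}Y)$. Thus $\mu^{(n)}$ is defined like $\mu$, with $K_n$ in place of $K$. We only integrate over sets contained in finitely many fibers. Applying \eqref{mueq} over both $K$ and $K_n$, for all curve fields $L\supset KK_n$, we obtain
\begin{equation}\label{density}
d\mu(x)=\frac{1}{\Delta(n)}\,\frac{e_x(0)}{e_x(n)}\,d\mu^{(n)}(x) .
\end{equation}

Along a line the configuration is a Markov chain. Fix $g\in\Z^2$ and let $\zeta_i(x)\in C_g$ be the point under $\sigma_{ig}^{-1}x$. It projects to $(x_{ig},x_{(i+1)g})$.

\begin{lem}\label{markov}
Let $i\geq0$. Under $\mu_y$, conditionally on $\zeta_0,\ldots,\zeta_{i-1}$, the point $\zeta_i$ takes each value $\zeta$ with first projection $x_{ig}$ with probability $e_1(\zeta)/d(g)$.
\end{lem}

\proof
The group $V=\bigcap_{k\leq i}U_{kg}$ is contained in $U$, so it preserves $\mu_y$. It also preserves $\zeta_0,\ldots,\zeta_{i-1}$ and $x_{ig}$. For $u\in U_{ig}$, the point $\zeta_i(ux)$ depends only on the coset $(U_{ig}\cap U_{(i+1)g})u$. By Theorem \ref{willis}(1), $V$ is transitive on these finitely many cosets. Hence, for fixed $x$, the law of $\zeta_i(ux)$ is the same for Haar distributed $u\in V$ as for Haar distributed $u\in U_{ig}$. The latter law is given by \eqref{mueq}.
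\endproof

\section{Exceptional points and long sides}\label{excSec}

By Lemma \ref{boundary}, the configuration stays in a finite set along each side of a ramification polygon. We first isolate the points of $C$ at which it can do so forever.

\subsection{Finite complete sets}

We say that $D\subset C$ is {\em $g$-complete} if $x_0\in D\Leftrightarrow x_g\in D$ for all $x\in\cX$. Let $\Sigma_g$ be the union of all finite $g$-complete sets. Finiteness results of the following kind are known in greater generality \cite{Bel}, \cite{BMT}. We give a direct proof of the case we need.

\begin{lem}\label{finite}
If $g\neq0$ and $\Delta(g)=1$, then $\Sigma_g$ is finite.
\end{lem}

\proof
The minimal nonempty finite $g$-complete sets are disjoint and their union is $\Sigma_g$. Only finitely many of them meet $B_g$. Let $D$ be a union of $r$ of the others. It suffices to bound $r$.

The matrix $\Pi(z,z')=\mu_z\{x_g=z'\}$, indexed by $D$, is stochastic with $r$ diagonal blocks. Its eigenvalues of modulus one are roots of unity, so $\limsup_k{\rm tr}\,\Pi^k\geq r$. If $x_0\in D$, then Lemma \ref{boundary} shows inductively that $kg\in P_1(x)$ for all $k\geq0$. Thus the first projection of $C_{kg}$ is unramified over $D$. By Lemma \ref{markov} and \eqref{mueq},
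\[ {\rm tr}\,\Pi^k=N_k/d(kg), \]
where $N_k$ is the number of points of $C_{kg}$ that project to a pair $(z,z)$ with $z\in D$.

Fix a nonconstant $t\in K$, of degree $\delta$. After composing with a M\"obius transformation we may assume that it has no pole in $D$. For $k\geq1$ the function $t-\sigma_{kg}t$ on $C_{kg}$ is nonzero by \eqref{hyp}. It vanishes at the $N_k$ points, and its degree is at most $2\delta\, d(kg)$ because $\Delta(kg)=1$. Therefore $r\leq2\delta$.
\endproof

\begin{lem}\label{invariant}
If $g\neq0$ and $\Delta(g)=1$, then $\Sigma_g$ is $n$-complete for every $n\in\Z^2$.
\end{lem}

\proof
The set $Y=\{x\,|\,x_n\in\Sigma_g\}$ is invariant under $\sigma_g$ and $U_n$, and its image $D$ under $x\mapsto x_0$ is finite. The compact group $N=\bigcap_{k\in\Z}U_{kg}$ is normalized by $\sigma_g$. The set $NY$ is a finite union of translates of $Y$, so its stabilizer in $G$ is an open subgroup, which contains $N$ and $\sigma_g$.

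By compactness, this stabilizer contains $\bigcap_{|k|\leq l}U_{kg}$ for some $l$. Conjugating by $\sigma_g^{\pm l}$, we see that it contains the groups $U_\pm$ of Theorem \ref{willis}(1), and hence $U$. It follows that $NY=\{x\,|\,x_0\in D\}$. So $D$ is $g$-complete and $D\subset\Sigma_g$. We have shown that $x_n\in\Sigma_g$ implies $x_0\in\Sigma_g$. The converse is the same statement for $-n$ and $\sigma_n^{-1}x$.
\endproof

\subsection{The probability of a long side}

For each $\rho\in\Phi$, choose a generator $g_\rho$ of $\ker\rho$ with $\Delta(g_\rho)\geq1$, and a vector $h_\rho$ with $\rho(h_\rho)=1$. Let $\Sigma$ be the union of the sets $\Sigma_{g_\rho}$ for which $\Delta(g_\rho)=1$. By the two lemmas, $\Sigma$ is finite and $n$-complete for all $n$.

\smallskip

We say that $P\subset\Z^2$ has a {\em $\rho$-side of length $k$ at $n$} if $n+ig_\rho\in P$ and $n+ig_\rho+h_\rho\notin P$ for $0\leq i\leq k$.

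\begin{prop}\label{sides}
There are constants $c>0$ and $0<\theta<1$ such that, for all $y\notin\Sigma$ and all $\rho,\kappa,n,k$,
\[ \mu_y\{x\,|\,P_\kappa(x)\text{ has a $\rho$-side of length $k$ at $n$}\}\leq c\,\kappa\,\Delta(n)^{-1}\theta^k . \]
\end{prop}

\proof
Write $g=g_\rho$ and $B=B_{h_\rho}\smallsetminus\Sigma$. On the event in question, Lemma \ref{boundary} gives $x_{n+ig}\in B$ for $0\leq i\leq k$, so we may assume that $B$ is nonempty. Applied at the two ends of the side, the same lemma gives
\[ \frac{e_x(0)}{e_x(n)}\leq\kappa\left(\frac{e_x(n+kg)}{e_x(n)}\right)^{1/2} . \]
By \eqref{density}, the probability is therefore at most $\kappa\,\Delta(n)^{-1}$ times
\[ \int_{\{x_0,x_g,\ldots,x_{kg}\in B\}}\left(\frac{e_x(kg)}{e_x(0)}\right)^{1/2}d\mu(x) . \]
By Lemma \ref{markov} and \eqref{ratio}, this integral is the sum of the entries of $J^k$, where $J$ is the transfer matrix
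\[ J(z,z')=\frac1{d(g)}\sum_{\zeta\mapsto(z,z')}\sqrt{e_1(\zeta)e_2(\zeta)},\qquad z,z'\in B, \]
and $\zeta$ runs over points of $C_g$. It remains to show that the spectral radius $\lambda$ of $J$ is less than one.

Let $u\geq0$ be a nonzero eigenvector for $\lambda$, extended by zero to $C$. Write $(z,z')$ for the projections of $\zeta$. The indices $e_1$ sum to $d(g)$ over each $z$, and the indices $e_2$ sum to $d(-g)$ over each $z'$. Hence
\[ \sum_{\zeta\in C_g}\Big(\sqrt{e_1(\zeta)}\,u(z)-\sqrt{e_2(\zeta)}\,u(z')\Big)^2
=\big(d(g)+d(-g)-2\lambda\, d(g)\big)\sum_zu(z)^2 . \]
If $\Delta(g)>1$, this gives $\lambda<1$. If $\Delta(g)=1$ and $\lambda\geq1$, every term on the left vanishes. The support of $u$ is then a nonempty finite $g$-complete set disjoint from $\Sigma$, which is impossible.
\endproof

\section{The invariant orbifold}\label{orbSec}

We now prove the analog of Ritt's theorem. The second step of the proof is a version of the Mautner argument, in the spirit of higher rank cocycle rigidity \cite{KS}. The use of Margulis's theorem for unramified correspondences is familiar from \cite{Mo} and \cite{CU}.

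\begin{thm}\label{orbthm}
Let $\Z^2$ act over $\C$ on an algebraically closed field $\Omega$ of transcendence degree one, and assume \eqref{hyp}. Then there are a curve field $K$ and an orbifold $O$ with function field $K$ such that the following hold.
\begin{enumerate}
\item For every $n$ there is an orbifold $O_n$ with function field $K\cdot\sigma_nK$ for which both projections $O_n\to O$ are coverings.
\item Either $\sigma_nK=K$ for all $n$, or $O=\Gamma\backslash\C$ with $\Gamma$ infinite, or $O=\Gamma\backslash\bH$ with $\Gamma$ an arithmetic lattice.
\end{enumerate}
\end{thm}

\proof
We take $K$ as in \S \ref{ramSec}. Let $L$ be the compositum of all the $K_n$, and let $\varphi(x)\in\Z_{>0}\cup\{\infty\}$ be the ramification index of $x$ in $L/K$. It is the least $\kappa$ with $P_\kappa(x)=\Z^2$, if there is one.

\smallskip

{\em Step 1. For $y\notin\Sigma$ and $\mu_y$-almost every $x$, no $P_\kappa(x)$ is a half plane $\{\rho\leq M\}$.}

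Such a half plane has a $\rho$-side of every length at $Mh_\rho$. By Proposition \ref{sides} this has probability zero, and there are only countably many triples $(\kappa,\rho,M)$.

\smallskip

{\em Step 2. For $y\notin\Sigma$, the function $\varphi$ is $\mu_y$-almost everywhere equal to a constant $m(y)$.}

Let $u\in U^\rho$. Since $I_{ux}=uI_xu^{-1}$ and $u\in U_n$ whenever $\rho(n)\leq0$, the sets $P_\kappa(x)$ and $P_\kappa(ux)$ agree on $\{\rho\leq0\}$. Every other element of $\Phi$ is unbounded above on this half plane. So a polygon as in Lemma \ref{polygon} which contains it is either $\Z^2$ or of the form $\{\rho\leq M\}$. By Step 1, $\varphi(ux)=\varphi(x)$ for almost every $x$. The groups $U^\rho$ generate $U$, so the same holds for every $u\in U$. Since $U$ is transitive on the fiber, Fubini's theorem gives the claim.

\smallskip

{\em Step 3. One has $m(y)=1$ for all but finitely many $y$.}

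By Step 2, it suffices to show that $P_1(x)=\Z^2$ with positive probability. Note that if $y\notin B_n$, then $n\in P_1(x)$ for all $x$ over $y$. Thus, at the cost of excluding finitely many $y$, we may assume that $P_1(x)$ contains any prescribed finite set. We distinguish two cases.

Suppose first that $\Delta$ is nontrivial. For every $\rho\in\Phi$ with at most one exception, there is a vector $w_\rho\in\Z^2$ with $\rho(w_\rho)>0$ and $\Delta(w_\rho)>1$. The exception can only be a negative multiple of $\log\Delta$. For $w=w_\rho$, Lemma \ref{boundary} and \eqref{density} give
\[ \mu_y\{kw\in P_1(x),\ (k+1)w\notin P_1(x)\}\leq|B_w|\,\Delta(w)^{-k} . \]
Choose $R$ so that the sum of these bounds, over all the $w_\rho$ and all $k\geq R$, is less than one. We may assume that $P_1(x)$ contains the points $Rw_\rho$. Then, with positive probability, it contains $kw_\rho$ for all $k\geq R$ and all these $\rho$. In that case at most one $M_\rho$ is finite, and by Step 1 we almost surely have $P_1(x)=\Z^2$.

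Suppose next that $\Delta\equiv1$. We may assume that all $M_\rho\geq R$, for an $R\geq1$ to be chosen. If $P_1(x)\neq\Z^2$, take $\rho$ for which $r=M_\rho/|\rho|$ is minimal, where $|\rho|$ is the Euclidean norm, and put $M=M_\rho$. Then $P_1(x)$ contains the lattice points of $rP^\circ$, where
\[ P^\circ=\{z\in\R^2\,|\,\rho'(z)\leq|\rho'|\ \text{ for all }\rho'\in\Phi\} . \]
The line $\rho=|\rho|$ touches the unit circle at a point where all the other inequalities are strict, so it meets $P^\circ$ in a set of positive length. The lattice points on the line $\rho=M$ form a coset of $\Z g_\rho$. Hence, for $R$ large, $P_1(x)$ has a $\rho$-side of length at least $\varepsilon M$. Here $\varepsilon>0$ depends only on $\Phi$, and the position of the side can be chosen to depend only on $(\rho,M)$. By Proposition \ref{sides},
\[ \mu_y\{P_1(x)\neq\Z^2\}\leq c\,|\Phi|\sum_{M\geq R}\theta^{\varepsilon M}, \]
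which is less than one for large $R$.

\smallskip

{\em Step 4. Construction of the coverings.}

Put $m=\infty$ on $\Sigma$. Let $\zeta\in C_n$ project to $(z,z')$. If one of $z,z'$ is in $\Sigma$, so is the other, and we put $m(\zeta)=\infty$. Otherwise, the places over $\zeta$ form a set of positive measure, on which $\mu$ and $\mu^{(n)}$ are equivalent by \eqref{density}. So there is an $x$ over $\zeta$ with $\varphi(x)=m(z)$ and $\varphi(\sigma_n^{-1}x)=m(z')$. As $\sigma_nL=L$, the second number is the ramification index of $x$ in $L/K_n$. If $m(\zeta)$ denotes its ramification index in $L/KK_n$, then
\[ m(z)=e_1(\zeta)\,m(\zeta),\qquad m(z')=e_2(\zeta)\,m(\zeta) . \]
We let $O\subset C$ and $O_n\subset C_n$ be the sets on which $m$ is finite. They are orbifolds by Step 3, and this proves (1).

\smallskip

{\em Step 5. Uniformization.}

Suppose that $K$ is not stable. Then $d(n)>1$ for some $n$. Since $d(n)=s(-n)$, Theorem \ref{willis}(2) gives $d(kn)=d(n)^k$ for $k\geq0$. So $O$ has coverings of unbounded degree, and $O=\Gamma\backslash S$ as in \S \ref{orbprelim}.

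Identify the universal cover of $O_n$ with $S$ through the first projection. The second projection then lifts to some $\gamma_n\in\Aut(S)$. The function field of $O_n$ is generated by $K$ and $K\circ\gamma_n$, so
\[ O_n=(\Gamma\cap\gamma_n^{-1}\Gamma\gamma_n)\backslash S . \]
Thus $\gamma_n$ commensurates $\Gamma$, and the indices $[\Gamma:\Gamma\cap\gamma_n^{-1}\Gamma\gamma_n]=d(n)$ are unbounded. Hence $\Gamma$ has infinite index in its commensurator. When $S=\bH$, Theorem \ref{margulis} shows that $\Gamma$ is arithmetic.
\endproof

\section{The zero temperature limit}\label{zeroSec}

The ground state energy gives a place that is fixed by all the Frobenius lifts. We show that it lies over a cusp of the orbifold, and that the natural parameter at this cusp is a multiple of a Teichm\"uller element.

\proof[Proof of Theorem \ref{mainthm}]
We saw in \S \ref{prelimSec} that (2) implies (1). Assume (1), and let $\Omega$ be the algebraic closure of $\C(f)$ in $\cH$. The field $F_a\Omega$ is the algebraic closure of $\C(F_af)$, so $F_a\Omega=\Omega$, and likewise $F_b\Omega=\Omega$. The action $\sigma_{(i,k)}=F_{a^ib^k}$ satisfies \eqref{hyp}, because $a$ and $b$ are multiplicatively independent. Let $K$ and $O$ be given by Theorem \ref{orbthm}.

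\smallskip

The valuation $v$ defines a place $x\in\cX$ which is fixed by every $\sigma_n$. Put $y=x_0$. Take $n=(1,0)$ and let $\zeta\in C_n$ be the point under $x$. It projects to $(y,y)$, and by \eqref{ratio} its ramification indices satisfy
\[ e_2/e_1=a . \]
So $a$ is rational, and the same holds for $b$. Since $a\neq1$, we have $\sigma_nK\neq K$. The equalities $m(y)=e_1m(\zeta)=e_2m(\zeta)$ cannot hold with finite weights, so $y$ is a puncture of $O$.

\smallskip

We therefore have $O=\Gamma\backslash S$, and we can choose the coordinate $\tau$ on $S$ so that $y$ corresponds to ${\rm Im}\,\tau\to+\infty$ and $Q=e^{2\pi i\tau}$ is a local parameter at $y$. When $S=\bH$, we can do this with $\Gamma$ commensurable with ${\rm PSL}_2(\Z)$. Indeed, $\Gamma$ is arithmetic with a cusp, and an element of ${\rm PGL}_2^+(\Q)$ moves any rational cusp to $\infty$ and makes its width one. The completion $\C((Q))$ of $K$ at $y$ embeds continuously in $\cH$, and so does the completion of $KK_n$ at $\zeta$. In this way $Q$ is an element of $\cH$, with $E=v(Q)>0$. Its pullbacks under the two projections are $Q$ and $F_aQ$.

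\smallskip

Near $\zeta$, let $\tau_1$ and $\tau_2$ be the two pullbacks of $\tau$. By Step 5 above, $\tau_2=\gamma(\tau_1)$ for some $\gamma\in\Aut(S)$ that commensurates $\Gamma$. A loop around $\zeta$ adds $e_1$ to $\tau_1$ and $e_2$ to $\tau_2$, so $\gamma(\tau+e_1)=\gamma(\tau)+e_2$. A M\"obius transformation with this property has the form $\gamma(\tau)=a\tau+\beta$. Hence, in $\cH$,
\begin{equation}\label{Qeq}
(F_aQ)^{e_1}=e^{2\pi ie_1\beta}\,Q^{e_2} .
\end{equation}
Write $Q=\xi q(1+\eta)$, with $\xi\in\C^*$, $q=e^{-E/T}$ and $v(\eta)>0$. Then \eqref{Qeq} gives
\[ \xi^{e_1-e_2}=e^{2\pi ie_1\beta},\qquad(1+F_a\eta)^{e_1}=(1+\eta)^{e_2} . \]
If $\eta\neq0$, the second equation implies $a\,v(\eta)=v(\eta)$, which is false. So $Q=\xi q$.

\smallskip

If $S=\C$, then $K$ is $\C(Q)$ or $\C(Q+Q^{-1})$, so $\Omega=\Omega^{\rm tor}_E$. If $S=\bH$, then $\gamma\in{\rm PGL}_2^+(\Q)$. Thus $\beta$ is rational and $\xi$ is a root of unity. The elements of $K$ are modular functions for $\Gamma\cap{\rm PSL}_2(\Z)$, so they are algebraic over $\C(j(Q))=\C(j(\xi q))$. Therefore $\Omega=\Omega_E^{\rm mod}$.
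\endproof

One Frobenius lift is not enough. For $c\neq0,-2$, the solution $f=q^{-1}+\cdots$ of $F_2f=f^2+c$ is transcendental over $\C(q)$ by \cite{BB}. It is also transcendental over $\C(j(q))$. Indeed, the ratio $[K\cdot F_2K:K]/[K\cdot F_2K:F_2K]$ depends only on the algebraic closure of $K$, and it equals $1/2$ for $K=\C(f)$ and $1$ for $K=\C(j)$.

\section{Statistical mechanics}\label{statSec}

We return to convergent partition functions, whose coefficients count states. We use two further results. By Fatou \cite{Fa}, an algebraic power series with integer coefficients that converges in the unit disc is rational, and its finite poles are roots of unity. By Calegari, Dimitrov and Tang \cite{CDT}, a modular form for a finite index subgroup of ${\rm SL}_2(\Z)$ which is holomorphic on $\bH$, meromorphic at the cusps, and has integer Fourier coefficients, is modular for a congruence subgroup.

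\begin{thm}\label{statthm}
Let $Z\in\bW$ be nonconstant. Suppose that $F_aZ$ and $F_bZ$ are algebraic over $\C(Z)$, for two multiplicatively independent $a,b>0$. Then all the energies of $Z$ are integer multiples of one number $E>0$, and exactly one of the following holds, where $q=e^{-E/T}=e^{2\pi i\tau}$.
\begin{enumerate}
\item $Z$ is a rational function of $q$, with poles only at $0$, $\infty$ and roots of unity. As $T\to\infty$, one has $Z\sim cT^k$, with $c>0$ and $k\geq0$ an integer.
\item $Z$ is a modular function of $\tau$ for a congruence subgroup, holomorphic on $\bH$. As $T\to\infty$, one has $\log Z\sim cT$, with $c>0$.
\end{enumerate}
\end{thm}

\proof
By Theorem \ref{mainthm}, $Z$ lies in some $\Omega_E^{\rm tor}$ or $\Omega_E^{\rm mod}$. In particular it is a Puiseux series in $q$. After dividing $E$ by an integer, it is a Laurent series with nonnegative integer coefficients which converges for $0<|q|<1$.

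In the first case Fatou's theorem applies. The exponent $k$ is the order of the pole at $q=1$, where $Z$ cannot vanish by positivity.

In the second case the functions $Z\circ\gamma$, for $\gamma\in{\rm SL}_2(\Z)$, are roots of one polynomial over $\C(j)$. So $Z$ is invariant under a subgroup of finite index and is meromorphic at the cusps, and \cite{CDT} applies. Being nonconstant, $Z$ has a pole at some cusp, which we may represent by $r\in\Q$. Positivity gives $|Z(r+it)|\leq Z(it)$ for $t>0$, so $Z$ also has a pole at the cusp $0$. Since $\tau=iE/2\pi T$, this is the stated growth. The two growth laws exclude each other.
\endproof

The first case contains the harmonic oscillator $1/(1-q)$ and has the growth law of equipartition. The second has Cardy's growth law, which is familiar from two dimensional conformal field theory. Here modular invariance is a consequence of the two algebraic relations.

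\smallskip

The hypothesis can also be expressed through information measures. The Tsallis entropy of order $\alpha$ of the Gibbs distribution $p_i=e^{-E_i/T}/Z$ is
\[ {\rm Ts}_\alpha=\frac1{\alpha-1}\Big(1-\frac{F_\alpha Z}{Z^\alpha}\Big) . \]
Thus Theorem \ref{statthm} describes the systems in $\bW$ for which two Tsallis entropies, of multiplicatively independent rational orders, are algebraic functions of the partition function. The same then holds for every positive rational order different from $1$.

\begin{cor}\label{classcor}
Every thermodynamic $\Lambda$-semiring of dimension one is contained in some $\bW_E^{\rm tor}$ or $\bW_E^{\rm mod}$. Up to the automorphisms $F_r$ of $\bW$, with $r>0$ real, there are exactly two maximal thermodynamic $\Lambda$-semirings of dimension one.
\end{cor}

\proof
Let $A$ have dimension one and let $Z\in A$ be nonconstant. Every element of $A$ is algebraic over $\C(Z)$, including $\psi_2Z$ and $\psi_3Z$. By Theorem \ref{mainthm}, the algebraic closure of $\C(Z)$ is some $\Omega_E^{\rm tor}$ or $\Omega_E^{\rm mod}$, which gives the inclusion. These fields are algebraically closed of transcendence degree one, so their intersections with $\bW$ are maximal. Finally, $F_r$ replaces $E$ by $rE$, and the two types are distinguished by Theorem \ref{statthm}.
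\endproof

\section{Further perspectives and directions}

We end with two questions which our results do not settle.

\subsection{Higher dimension}

Our classification is confined to dimension one. In higher dimension there are Laurent polynomials in several Teichm\"uller elements, and there are theta series of positive definite integral lattices, whose Frobenius transforms generate fields of finite transcendence degree. One may ask whether every thermodynamic $\Lambda$-semiring of finite dimension comes from a torus, or from automorphic forms expanded at a cusp. Tidy subgroups exist in any finite transcendence degree. The difficulty is that branch loci become divisors, which depend on the choice of a model.

\subsection{Curves over the Teichm\"uller field}

The candidate for $\R^{un}$ in \cite{Co} starts from the field of rational functions of Teichm\"uller elements. It is natural to allow the two relations in Theorem \ref{mainthm} to have coefficients in this field. The Frobenius lifts then move the base as well, and the correspondences relate different members of a family of curves. A classification in this setting would give a common framework for Theorem \ref{mainthm} and the first order cases of the rigidity theorems for Mahler equations in \cite{AB} and \cite{SS}.

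\end{document}
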